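# THE EXPONENT IS 0.098…: THE EXACT ORDER OF THE WORST VIOLATION OF THE SINGLE-SHUFFLE INEQUALITY AT $n=2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two positive semidefinite matrices, the single-shuffle inequality $\|W_{\rm ss}\|\le\|W_{\rm rs}\|$ of Yun, Sra and Jadbabaie is known to fail, by about five percent in the best certified example. We ask how large the ratio $\|W_{\rm ss}\|/\|W_{\rm rs}\|$ can become at any epoch, and answer up to absolute constants. Over all dimensions and all pairs with condition numbers at most $\kappa\ge2$, the worst ratio has order $\kappa^{\delta}/\sqrt{\log\kappa}$. Here $\delta=0.098\ldots$ is half the maximum on the unit circle of an explicit harmonic measure. Over all pairs in dimension $d$, with no bound on the conditioning, it has order $\coth(\pi/4)^d/\sqrt d$. In both cases we locate the worst epoch, near $0.18\log\kappa$ and $0.68\,d$ respectively. The first result gives a repaired form of the inequality. If $0\preceq A,B\preceq I$ and one epoch of reshuffling contracts by the factor $s$, then $K$ epochs of single shuffling contract by at most $Cs^{K-\delta}$ with $C$ absolute, and no smaller $\delta$ works. Up to a constant factor, single shuffling with two components is therefore less than a tenth of an epoch behind.

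## 1. Introduction

### 1.1. Two ways to order two components

Let $A,B\in\mathbb S^d_+$, the real symmetric positive semidefinite $d\times d$ matrices, be the two step matrices of stochastic gradient descent on a quadratic sum with $n=2$ components. An epoch applies either $N=AB$ or $N^\top=BA$. *Single shuffling* makes this choice once, and *random reshuffling* makes it afresh in every epoch. With $\operatorname{sym}X=\frac12(X+X^\top)$, the expected products after $K\ge1$ epochs are

$$W_{\rm ss}=\operatorname{sym}(N^K),\qquad W_{\rm rs}=(\operatorname{sym}N)^K .$$

Write $\|\cdot\|$ for the spectral norm and put

$$s=\|\operatorname{sym}N\|,\qquad R_K(A,B)=\frac{\|W_{\rm ss}\|}{\|W_{\rm rs}\|}=\frac{\|\operatorname{sym}(N^K)\|}{s^K}.$$

We always assume $AB\ne0$, so that $\operatorname{tr}AB>0$ and $s>0$. The ratio is unchanged when $A$ or $B$ is multiplied by a positive number.

Extending a conjecture of Recht and Ré [4], Yun, Sra and Jadbabaie [2] conjectured that $\|W_{\rm ss}\|\le\|W_{\rm rs}\|$ for any number of sufficiently well conditioned components. Peng [3] disproved this for three components. For two, the authors of [2] expected that no conditioning would be needed, and [1] disproves that expectation.

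### 1.2. A small violation, and a question

The following was available at $n=2$.

| regime | statement | source |
|---|---|---|
| $d=2$, all $K$ | $R_K\le1$ | [2], Thm. 4 |
| $K=2^m$, $(1-\frac1{2K})I\preceq A,B\preceq I$ | $R_K\le1$ | [2], Thm. 3 |
| one pair with $d=4$, condition numbers $\le389765$ | $R_2=1.0489\ldots$ | [1], §4.2 |
| all pairs in dimension $d$ | $R_K\le(1.038+\log_2d)^K$ | immediate from Kahan [5] |
| condition numbers $\le\kappa$ | $R_K\le\sqrt\kappa$ | elementary; Lemma 2.1 |

The witness of [1] spends a condition number of nearly $4\times10^5$ to gain five percent, and the floating-point searches reported there reach $1.273$. That paper asks at which condition number the failure begins. Its numbers suggest another question:

> **(Q)** How badly can the inequality fail? What is the largest value of $R_K$, over all epochs $K$, for a given condition number or a given dimension?

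The table does not decide whether the ratio is bounded by a universal constant. Nor does it show that the ratio is bounded in a fixed dimension.

### 1.3. Results

Put

$$\delta=\frac1\pi\arcsin\ \sup_{|z|=1,\ z\ne1}\frac{1-|\tan(\pi z/4)|}{|1-\tan(\pi z/4)|},\qquad \beta=\coth\frac\pi4=1.5248\ldots \tag{1}$$

We show that $0.0985<\delta<0.0988$. Throughout, $c,C$ and the constants implied by $\asymp$ and $O(\cdot)$ are positive and absolute, and may change from line to line.

- **The worst ratio for a given conditioning** (Theorems 3.1 and 5.1). For $\kappa\ge2$,
$$\sup\big\{R_K(A,B):\ K,d\ge1,\ \ \kappa^{-1}I\preceq A,B\preceq I\big\}\ \asymp\ \frac{\kappa^\delta}{\sqrt{\log\kappa}}.$$
The upper bound needs only one of the two condition numbers to be at most $\kappa$.

- **The worst ratio in a given dimension** (Theorems 3.1 and 4.1). For $d\ge1$,
$$\sup\big\{R_K(A,B):\ K\ge1,\ \ A,B\in\mathbb S^d_+\big\}\ \asymp\ \frac{\beta^d}{\sqrt d}.$$

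- **The worst epoch** (the same theorems). These orders are reached at $K=\tau\log\kappa+O(1)$ and at $K=\tau'd+O(1)$. Here $\tau\approx0.18$ is defined in Lemma 2.2, and $\tau'=\pi/(2\sinh\frac\pi2)\approx0.68$. A fixed fraction of the supremum can be reached only within a constant multiple of $\sqrt{\log\kappa}$, respectively $\sqrt d$, of those epochs. The multiple depends on the fraction.

- **The repaired inequality** (Corollary 6.1). For all $K$, all $d$ and all $0\preceq A,B\preceq I$, one has $\|W_{\rm ss}\|\le Cs^{K-\delta}$, to be compared with $\|W_{\rm rs}\|=s^K$. The exponent $\delta$ cannot be lowered. One can take $C=1$ when $s$ is below an absolute threshold.

### 1.4. What is not claimed

First, the constants $c$ and $C$ are not computed. The results therefore do not narrow the bracket for the step-size constant in [1], and they do not settle its question about $d=3$. We also do not know whether $C=1$ works in Corollary 6.1 for every $s$.

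Second, the two suprema are separate problems. The witnesses for $\kappa$ have unrestricted dimension, and those for $d$ have unrestricted conditioning. Everything concerns $n=2$ and the expected products above.

Third, the tools are classical.

- The upper bound in $\kappa$ is a two-constants argument [9], combined with the Kolmogorov–Smirnov device of taking small powers of functions with values in a sector.
- Bounding resolvents by Blaschke products is standard; see Davies and Simon [6] and Szehr and Zarouf [7] for sharp results on contractions.
- Triangular Toeplitz matrices with a logarithmic symbol are the usual examples for Kahan's inequality $\|Z-Z^*\|\le(\log_2d+0.038)\|Z+Z^*\|$, valid for matrices with real spectrum [5]. That inequality is the closest earlier result we know on the dimension problem.
- Section 5 borrows two ideas from stable analytic continuation: Carleman's exponential of a harmonic measure, and the addition of a small multiple of the identity to a reproducing kernel. Compare [10, 11].

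Li and Zhou [8] obtain sharp bounds for a different question about peaks of matrix powers, namely their comparison with similarity to a contraction. We know of no earlier answer to (Q).

## 2. The objects

### 2.1. The product of the pair

Put $H=A^{1/2}BA^{1/2}$.

**Lemma 2.1** (elementary bounds). *The eigenvalues of $N$ are those of $H$ and lie in $[0,s]$. If $A$ or $B$ has condition number at most $\kappa$, then*

$$\|A\|\,\|B\|\le\kappa s. \tag{2}$$

*Moreover $R_K\le(\|A\|\|B\|/s)^{1/2}$ for every $K$.*

*Proof.* The matrices $A^{1/2}(A^{1/2}B)$ and $(A^{1/2}B)A^{1/2}\succeq0$ have the same eigenvalues. Each eigenvalue equals $v^\top Nv\le s$ for a real unit eigenvector $v$ of $N$. Next, $s\ge\|H\|\ge\lambda_{\min}(A)\|B\|$, and the roles of $A$ and $B$ can be exchanged. Finally,

$$N^K=A^{1/2}H^{K-1}A^{1/2}B,\qquad \|A^{1/2}B\|\le\|H\|^{1/2}\|B\|^{1/2}, \tag{3}$$

which gives the last claim. ∎

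### 2.2. Two functions on a strip

We always write $z=x+iy$. Let

$$\Sigma=\{|x|<1\},\qquad D=\Sigma\setminus[0,1),\qquad t(z)=\tan(\pi z/4).$$

When $s<1$, the numerical range of $N$ lies in the strip $\Sigma$ and its spectrum lies in the slit $[0,1)$.

The function $t$ maps $\Sigma$ conformally onto the unit disc, and the principal root $q=\sqrt{-t}$ maps $D$ onto the right half-disc. Hence

$$h(z)=\frac12-\frac2\pi\arctan\sqrt{-t(z)}$$

maps $D$ conformally onto $\{0<\operatorname{Re}h<\frac12\}$, and $h(\bar z)=\overline{h(z)}$.

Our first function is $\omega=\operatorname{Re}h$. Apart from the point $1$, its boundary values are $\frac12$ on the slit and $0$ on $\partial\Sigma$. It is thus half the harmonic measure of the slit. Since $2\operatorname{Re}\arctan q=\arg\frac{1+iq}{1-iq}$, we have

$$\sin\pi\omega=\frac{1-|q|^2}{|1+q^2|}=\frac{1-|t|}{|1-t|}. \tag{4}$$

So $\delta$ is the supremum of $\omega$ on the unit circle with $\pm1$ removed.

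Our second function $g>0$ is defined on $\Sigma\setminus\mathbb R$ by

$$\sinh g=\frac{1-|t|^2}{2|\operatorname{Im}t|}=\frac{\cos(\pi x/2)}{\sinh(\pi|y|/2)}.$$

For real $a\in(-1,1)$, replacing $t$ by $b=(t-a)/(1-at)$ leaves the middle expression unchanged. Therefore $\sinh g\ge(1-|b|^2)/(2|b|)$, that is,

$$\left|\frac{t(z)-a}{1-a\,t(z)}\right|\ge e^{-g(z)}. \tag{5}$$

By (4) we also have $2\omega\le\sin\pi\omega\le2\sinh g$. Hence

$$\max(\omega,g)\le\sinh g\le\frac{1-|x|}{|y|}. \tag{6}$$

### 2.3. Two lemmas

**Lemma 2.2** (the maximum of $\omega$). *The function $\theta\mapsto\omega(e^{i\theta})$ tends to $0$ at both ends of $(0,\pi)$. It has a unique maximum point $\theta_*$, and its second derivative there is negative. With $z_*=e^{i\theta_*}$,*

$$0.3<\cos\theta_*<0.4,\qquad 0.0985<\delta=\omega(z_*)<0.0988,\qquad \tau:=-z_*h'(z_*)>0 .$$

*The outward radial derivative of $\omega$ at $z_*$ is $-\tau$.*

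*Proof.* Parametrise the upper semicircle by $x\in(-1,1)$. Put

$$f_0=|\sin\tfrac{\pi z}4|,\qquad f_2=|\cos\tfrac{\pi z}4|,\qquad f_1=|\cos\tfrac{\pi z}4-\sin\tfrac{\pi z}4|.$$

As $f_2^2-f_0^2=\cos\frac{\pi x}2$, formula (4) gives

$$Q(x):=\sin^2\pi\omega=\frac{\cos^2\frac{\pi x}2}{(f_0+f_2)^2f_1^2}
=\frac{\cosh\frac{\pi y}2-\sqrt{\cosh^2\frac{\pi y}2-\cos^2\frac{\pi x}2}}{\cosh\frac{\pi y}2-\sin\frac{\pi x}2}. \tag{7}$$

Thus $Q\to0$ at both ends; at $x=1$ use $f_1^2\asymp|1-z|^2=2(1-x)$.

We show that $(\log Q)''<0$. The entire function defining $f_j$ has its zeros at the integers $m\equiv j\pmod4$. On the circle, $|1-z/m|^2=\frac2m(x_m-x)$ with $x_m=\frac12(m+\frac1m)$. The product formulas for sine and cosine therefore give

$$(\log f_j^2)''=-\sigma_j,\qquad \sigma_j=\sum_{m\equiv j\ (4),\ m\ne0}(x_m-x)^{-2}.$$

Termwise comparison gives $\sigma_0\le\sigma_2$. For any smooth real $F_1,F_2$ one has $(\log(e^{F_1}+e^{F_2}))''\ge\min(F_1'',F_2'')$. Hence

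$$-(\log Q)''\ \ge\ 2\sum_{m\text{ odd}}(m-x)^{-2}-\sigma_1-\sigma_2 .$$

The terms with $|m|\ge3$ in the first expression contribute at least $4(3^{-2}+5^{-2}+\cdots)$. Since $|x_m-x|\ge|m|/2-1$, the terms of $\sigma_1$ with $|m|\ge5$ total at most that same amount. Likewise, the terms of $\sigma_2$ with $|m|\ge6$ total at most $\pi^2/12$.

Using the convex function $p(r)=r^{-2}-(r+\frac14)^{-2}$ to collect the other terms, we obtain

$$-(\log Q)''\ge p(1-x)+p(1+x)+\Big[(1+x)^{-2}-(\tfrac53+x)^{-2}\Big]-\frac{\pi^2}{12}
\ge\frac{18}{25}+\frac7{64}-\frac{\pi^2}{12}>0 .$$

So the maximum is unique and nondegenerate.

To five decimals, (7) gives

$$Q(0.30)=0.09263,\qquad Q(0.35)=0.09291,\qquad Q(0.40)=0.09270.$$

By log-concavity the maximum point lies in $(0.3,0.4)$, and $Q(0.35)\le\max Q\le Q(0.35)^2/Q(0.30)$. This gives the bracket for $\delta$.

The tangential derivative of $\omega$ vanishes at $z_*$. So $z_*h'(z_*)$ is real and equals the radial derivative. It is nonzero because $h$ is conformal. For $r>1$, comparison of boundary values gives $\omega(rz)\le\omega(z)$ on $r^{-1}D$. The radial derivative is therefore negative. ∎

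**Lemma 2.3** (the maximum of $g$). *One has $g(i)=\log\beta$ and $g(e^{i\theta})\le\log\beta-c(\theta-\frac\pi2)^2$ for $0<\theta<\pi$. The outward radial derivative of $g$ at $i$ is $-\tau'$.*

*Proof.* For $y>0$ one has $g(iy)=\log\coth(\pi y/4)$, which gives the value and the derivative. On the circle, the product formulas give

$$\frac{\sinh g(i)}{\sinh g(z)}=\sqrt{1-x^2}\,\prod_{m\ge1}\frac{1-x^2/(4m^2+1)}{1-x^2/(2m-1)^2}\ \ge\ \frac{1-x^2/5}{\sqrt{1-x^2}}\ \ge\ 1+\frac{x^2}5,$$

because every factor with $m\ge2$ is at least $1$. ∎

## 3. The upper bounds

**Theorem 3.1** (height and position of the peak). *There are absolute constants $c,C>0$ such that the following hold for all $d,K\ge1$ and all $A,B\in\mathbb S^d_+$ with $AB\ne0$.*

*(i) With no further hypothesis,*

$$R_K\le C\,\frac{\beta^d}{\sqrt d}\,\exp\Big(-c\min\Big\{d,\ \frac{(K-\tau'd)^2}{d}\Big\}\Big).$$

*(ii) If $\kappa\ge2$ and (2) holds, in particular if $A$ or $B$ has condition number at most $\kappa$, then*

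$$R_K\le C\,\frac{\kappa^\delta}{\sqrt{\log\kappa}}\,\exp\Big(-c\min\Big\{\log\kappa,\ \frac{(K-\tau\log\kappa)^2}{\log\kappa}\Big\}\Big).$$

The proof first bounds the resolvent on the region $\Omega=\{z\in\Sigma:|y|\ge1-|x|\}$ and then integrates.

**Lemma 3.2** (the resolvent inside the strip). *Suppose $s<1$. Let $v$ be a real unit vector and put $\phi(z)=v^\top(zI-N)^{-1}v$. Then for $z\in\Omega$,*

$$|\phi(z)|\le\frac{C\,e^{d\,g(z)}}{1-|x|}.$$

*If also $\|A\|\|B\|\le\kappa$ with $\kappa\ge1$, then for $z\in\Omega$,*

$$|\phi(z)|\le\frac{C\,\kappa^{\omega(z)}}{1-|x|}.$$

*Proof.* **The two edges.** With $w=(zI-N)^{-1}v$ we have $\operatorname{Re}\phi=w^*(xI-\operatorname{sym}N)w$ and $|\phi|\le\|w\|$. So for $|x|\ge1$, the real part of $\phi$ has the sign of $x$, and $|\phi|\le1/(|x|-s)$. It follows that the reflections

$$\phi_+(z)=\phi(2-z),\qquad \phi_-(z)=-\phi(-2-z)$$

are holomorphic with positive real part on $\overline\Sigma$, and that $|\phi_\pm|\le1/(1-|x|)$ on $\Sigma$. Since $\phi(\bar z)=\overline{\phi(z)}$, we have $|\phi_\pm|=|\phi|$ on the line $x=\pm1$. Also $|\phi/\phi_\pm|\to1$ at infinity.

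Fix $p=\frac18$ and use principal powers. The function $U_0=\sqrt2\operatorname{Re}(\phi_+^p+\phi_-^p)$ is harmonic on $\Sigma$ and satisfies

$$|\phi_+|^p+|\phi_-|^p\le U_0\le C(1-|x|)^{-p}.$$

We shall use that the logarithm of a positive harmonic function is superharmonic.

**Dimension.** Let $\lambda_1,\dots,\lambda_d\in[0,1)$ be the eigenvalues of $N$, and put

$$\Theta(z)=\prod_{j=1}^d\frac{t(z)-t(\lambda_j)}{1-t(\lambda_j)t(z)}.$$

Then $\phi\Theta$ is holomorphic on $\Sigma$ and $|\Theta|\le1$. The subharmonic function $p\log|\phi\Theta|-\log U_0$ has upper limit at most $0$ on both edges and at infinity, so it is at most $0$. By (5), $|\Theta|\ge e^{-dg}$, and the first bound follows.

**Conditioning.** Put $M=\sqrt\kappa$. By (3),

$$z\phi(z)=1+(A^{1/2}v)^\top(zI-H)^{-1}(A^{1/2}Bv),$$

and the product of the lengths of the two vectors is at most $M$. Diagonalise $H$ and separate the coefficients by sign. This gives

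$$z\phi(z)=1+M\big(m_1(z)-m_2(z)\big),\qquad m_i(z)=\sum_j\frac{\mu_{ij}}{\lambda_j-z},\quad \mu_{ij}\ge0,\quad\sum_j\mu_{ij}\le1 .$$

On $D$, each $m_i$ either vanishes identically or omits $(-\infty,0]$. The function $-1/z$ omits that ray too. Put

$$U=U_0+\sqrt2\operatorname{Re}\Big[(-1/z)^p\,\big(1+m_1^p+m_2^p\big)\Big].$$

Each of the three new terms has argument in $[-\frac\pi4,\frac\pi4]$. So $U$ is harmonic on $D$, $U\ge U_0$, and $|\phi|^p\le M^pU$.

The function $p\log|\phi|-\log U-p\,\omega\log\kappa$ is therefore subharmonic and bounded above on $D$. Its upper limit is at most $0$ on the slit, where $\omega\to\frac12$. The same is true on the two edges, apart from the point $1$.

Lindelöf's maximum principle [9] permits finitely many exceptional boundary points for a subharmonic function that is bounded above on such a domain. Here they are $1$ and $\infty$. Hence $|\phi|\le\kappa^\omega U^{1/p}$ on $D$. On $\Omega$ we have $|z|\ge1/\sqrt2$ and $|m_i|\le1/|y|\le1/(1-|x|)$, so $U^{1/p}\le C/(1-|x|)$. ∎

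*Proof of Theorem 3.1.* We treat both parts at once. Let

$$(G,u,G_*,\theta_0,\tau_0)=\begin{cases}(g,\ d,\ \log\beta,\ \pi/2,\ \tau')&\text{in (i)},\\ (\omega,\ \log\kappa,\ \delta,\ \theta_*,\ \tau)&\text{in (ii)},\end{cases}$$

and put $\Delta=K-\tau_0u$. Rescale the pair so that $s<1$. It suffices to prove, for every real unit vector $v$, that

$$|v^\top N^Kv|\le Cu^{-1/2}\exp\big(uG_*-c\min\{u,\Delta^2/u\}\big), \tag{8}$$

since we may then let $s\uparrow1$. Lemma 3.2 gives $|\phi|\le Ce^{uG}/(1-|x|)$ on $\Omega$. Call a quantity *negligible* if it is $O(e^{u(G_*-c)})$. Such a quantity is bounded by the right side of (8), after adjusting the constants.

**(1) A subtraction.** Let $E_K(z)=\cosh(Kz)/\cosh K$ for even $K$, and $E_K(z)=\sinh(Kz)/\sinh K$ for odd $K$. Then $z^K-E_K(z)$ vanishes at $\pm1$, and on $\overline\Sigma$,

$$|E_K|\le3e^{-K(1-|x|)},\qquad |E_K'|\le3K.$$

Since $\|e^{\pm KN}\|\le e^{Ks}$, we have $\|E_K(N)\|\le3$.

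Put $\epsilon=\frac1{20}$. Let $\Gamma$ be the unit circle with the four short arcs from $1$ to $e^{\pm i\epsilon}$ and from $-1$ to $-e^{\pm i\epsilon}$ replaced by their chords. It encloses the spectrum of $N$, so

$$v^\top N^Kv=O(1)+\frac1{2\pi i}\oint_\Gamma\big(z^K-E_K(z)\big)\phi(z)\,dz .$$

**(2) The chords.** On them, (6) gives $G\le\frac1{20}<G_*$. Let $r$ be the distance along a chord from its endpoint $\pm1$, so that $1-|x|\asymp r$. On the half nearer that endpoint, $|z|\le1-cr$, and therefore

$$|z^K-E_K(z)|\le4\min\{Kr,\ e^{-cKr}\}.$$

On the other half, $|z^K-E_K|\le4$. Thus $\int|z^K-E_K|\,dr/r\le C$ uniformly in $K$, and the chords are negligible.

**(3) The arcs.** By conjugate symmetry, consider only the upper arc. Fix a smooth $\psi:[\epsilon,\pi-\epsilon]\to[0,1]$ that vanishes at both ends and equals $1$ near $\theta_0$. The integrals of $E_K\phi$ and of $z^K\phi$ can be moved, separately, to paths

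$$z=e^{r+i\theta},\qquad r=\rho\,\psi(\theta),\qquad|\rho|\le\rho_0 .$$

For a small absolute $\rho_0$, these paths stay in a compact subset of the interior of $\Omega$.

By Lemmas 2.2 and 2.3, $G(e^{i\theta})\le G_*-2c(\theta-\theta_0)^2$. The radial derivative at $e^{i\theta}$ is $-\tau_0+O(|\theta-\theta_0|)$. Taylor's formula in $r$, with the mixed term absorbed into the two squares, gives an absolute $C_1$ such that

$$G(e^{r+i\theta})\le G_*-\tau_0r+C_1r^2-c(\theta-\theta_0)^2. \tag{9}$$

Decrease $\rho_0$ so that $C_1\rho_0\le\tau_0/2$.

For $E_K\phi$ take $\rho=\rho_0$. Then (9) gives $G\le G_*-c$ along the whole path, so this integral is negligible.

For $z^K\phi$ take $\rho=-\operatorname{sgn}(\Delta)\min\{\rho_0,\ |\Delta|/(2C_1u)\}$. Then (9) gives

$$Kr+uG\le uG_*-\tfrac12|\Delta\rho|\,\psi(\theta)-cu(\theta-\theta_0)^2 .$$

The part of the path where $\psi<1$ stays away from $\theta_0$ and is negligible. On the rest, $|\Delta\rho|\ge c\min\{u,\Delta^2/u\}$, and the Gaussian factor integrates to $O(u^{-1/2})$. This proves (8). ∎

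## 4. The witnesses in dimension $d$

**Theorem 4.1** (the order $\beta^d/\sqrt d$ is reached). *For every $d\ge1$ there are positive definite $d\times d$ matrices $A,B$ and an epoch $K=\tau'd+O(1)$ with $R_K(A,B)\ge c\beta^d/\sqrt d$.*

*Proof.* Since $R_1=1$, we may assume that $d$ is large. Let $J$ be the $d\times d$ nilpotent Jordan block. Put

$$F(w)=\tfrac4\pi\arctan w,\qquad N_0=F(J)=\tfrac4\pi\big(J-\tfrac13J^3+\tfrac15J^5-\cdots\big).$$

For $0<r<1$, the matrix $\operatorname{sym}F(rJ)$ is Toeplitz with symbol $\operatorname{Re}F(re^{i\theta})\in[-1,1]$. Hence $\|\operatorname{sym}N_0\|\le1$. The $(1,d)$ entry of $\operatorname{sym}(N_0^K)$ is half the coefficient of $w^{d-1}$ in $F^K$.

Because $\operatorname{artanh}(1/\beta)=\pi/4$, the series $\frac4\pi\operatorname{artanh}(w/\beta)$ is the generating function of a probability distribution on the odd positive integers. It has finite variance, and its mean is $\frac2\pi\sinh\frac\pi2=1/\tau'$. Let $X_1,X_2,\dots$ be independent with this distribution. From $\arctan w=-i\operatorname{artanh}(iw)$ we get

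$$\|\operatorname{sym}(N_0^K)\|\ \ge\ \tfrac12\,\beta^{d-1}\,\Pr(X_1+\dots+X_K=d-1).$$

Choose $K\equiv d-1\pmod2$ with $|K-\tau'(d-1)|\le1$. We use Gnedenko's local limit theorem [12] in the following form. A sum of $K$ independent copies of an integer variable with span $1$ and variance $\sigma^2\in(0,\infty)$ takes each integer value within $O(1)$ of its mean with probability $(1+o(1))/\sqrt{2\pi\sigma^2K}$. Applied to $(X_j-1)/2$, it shows that the probability above is at least $c/\sqrt d$.

Finally, for $\varepsilon>0$ the triangular matrix $N_0+\varepsilon\operatorname{diag}(1,\dots,d)$ has distinct positive eigenvalues. It can therefore be written as

$$V\Lambda V^{-1}=(VV^\top)(V^{-\top}\Lambda V^{-1}),$$

a product of two real positive definite matrices. The ratio is continuous at $N_0$, so a small $\varepsilon$ gives the required pair. ∎

**Remark 4.2** (a witness that can be checked by hand). At $d=4$ take $N_0=J-J^3$ instead. Then $(\operatorname{sym}N_0)^2=\frac12I$ and $N_0^3=J^3$. The same perturbation gives pairs with $R_3\to\sqrt2$. The nonzero eigenvalues of $\operatorname{sym}(J^3)$ are $\pm\frac12$, so here both ends of the spectrum violate the inequality. At $K=2$ only the negative end can do so [1, §5].

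## 5. The witnesses with prescribed conditioning

The perturbation in Section 4 gives no control of the condition numbers, so a different construction is needed.

**Theorem 5.1** (the order $\kappa^\delta/\sqrt{\log\kappa}$ is reached). *For every $\kappa\ge2$ there are a dimension $d$, real symmetric matrices $\kappa^{-1}I\preceq A,B\preceq I$, and an epoch $K=\tau\log\kappa+O(1)$ with $R_K(A,B)\ge c\,\kappa^\delta/\sqrt{\log\kappa}$.*

### 5.1. From a signed measure to a pair

For $z,z'\in\Sigma$ let

$$k(z,z')=\sec\frac{\pi(z+z')}4=\sum_{m\ge0}e_m(z)e_m(z'),\qquad e_m(z)=t(z)^m\sec\frac{\pi z}4 .$$

For a real signed measure $\gamma$ on $[0,1)$ put

$$[\gamma]_K=\iint\xi^K\,k(\xi,\xi')\,d\gamma(\xi)\,d\gamma(\xi').$$

**Lemma 5.2** (realisation). *Let $M>1$ and $L>0$. Let $\gamma$ have real masses $\gamma_i\ne0$ at finitely many points $\xi_i\in[M^{-2},1)$, and suppose that*

$$[\gamma]_0\le L,\qquad \sum_i|\gamma_i|\,\frac{k(\xi_i,\xi_i)}{\xi_i}\le LM .$$

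*Then there are positive definite $A,B$, both with condition number at most $(L+1)M^2$, such that $R_K(A,B)\ge(|[\gamma]_K|-L)/(2L)$ for every $K\ge1$.*

*Proof.* Put $\mu_i=|\gamma_i|/M$, $X=\operatorname{diag}(\xi_i)$ and $Y_{ij}=\sqrt{\mu_i\mu_j}\,k(\xi_i,\xi_j)$. Euler's integral $\pi a/\sin\pi a=\int_0^\infty r^a(1+r)^{-2}dr$, valid for $|a|<1$, gives

$$\Big(1\pm\frac{\xi+\xi'}2\Big)k(\xi,\xi')=\frac2\pi\int_0^\infty\frac{r^{(1\pm\xi)/4}\,r^{(1\pm\xi')/4}}{(1+r)^2}\,dr .$$

So both matrices $Y\pm\operatorname{sym}(YX)$ are positive semidefinite, and so is $Y$. Define

$$A=Y+M^{-2}I,\qquad B=A^{-1/2}XA^{-1/2}.$$

Then $N=A^{1/2}XA^{-1/2}$, and

$$A^{1/2}(I\pm\operatorname{sym}N)A^{1/2}=Y\pm\operatorname{sym}(YX)+M^{-2}(I\pm X)\succeq0 .$$

Hence $s\le1$.

The second hypothesis says that $\operatorname{tr}(X^{-1/2}YX^{-1/2})\le L$, so $Y\preceq LX$. Together with $M^{-2}I\preceq X\preceq I$, this gives

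$$M^{-2}X\preceq M^{-2}I\preceq A\preceq(L+1)X\preceq(L+1)I .$$

In particular $(L+1)^{-1}I\preceq B\preceq M^2I$, and both condition numbers are as claimed.

Take $w_i=\gamma_i/\sqrt{\mu_i}$ and $v=A^{1/2}w$. For every $K\ge0$,

$$v^\top N^Kv=w^\top AX^Kw=[\gamma]_K+M^{-1}\sum_i|\gamma_i|\xi_i^K .$$

The last term lies in $[0,L]$, because $k(\xi,\xi)/\xi\ge1$. The case $K=0$ gives $v^\top v\le2L$, and the lemma follows. ∎

### 5.2. The measure

We need $[\gamma]_0$ to stay bounded while $[\gamma]_K$ is large. We take the jump across the slit of a function that is bounded on the edges of the strip and as large as possible inside it.

*Proof of Theorem 5.1.* For bounded $\kappa$, take $A=B=I$ and $K=1$. Now let $u$ be large, put $M=e^{u/2}$, and define

$$\Phi(z)=z(1-z^2)\,e^{z^2}e^{uh(z)}\quad(z\in D),\qquad a(\xi)=-\tfrac1\pi\operatorname{Im}\Phi(\xi+i0)\quad(0\le\xi<1).$$

**(1) Bounds on the density.** We have $|e^{uh}|\le M$ on $D$, and $|e^{uh}|=1$ on $\partial\Sigma\setminus\{1\}$. Hence

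$$|a(\xi)|\le CM\xi(1-\xi),\qquad \int_{\partial\Sigma}|\Phi|^2\,|dz|\le C. \tag{10}$$

The function $\Phi$ extends continuously to the closed upper half and to the closed lower half of the strip, and it decays rapidly as $|y|\to\infty$. Let $f$ be bounded and continuous on $\overline\Sigma$ and holomorphic inside. Cauchy's theorem, applied in each half, gives

$$\int_0^1f\,a\,d\xi=\frac1{2\pi i}\int_{\partial\Sigma}f\,\Phi\,dz=\frac1{2\pi i}\oint_{|z|=1}f\,\Phi\,dz. \tag{11}$$

Equality of the first and last terms requires these properties of $f$ only on the closed unit disc.

Since $t'=\frac\pi4\sec^2\frac{\pi z}4$, the functions $e_m$ are orthogonal in $L^2(\partial\Sigma,|dz|)$, each with squared norm $8$. By (10), (11) and Bessel's inequality,

$$\sum_{m\ge0}\Big(\int_0^1e_m\,a\,d\xi\Big)^2\le C. \tag{12}$$

Also $\sum_m|e_m(z)|^2=\sec\frac{\pi x}2\le2/(1-x^2)$. So Cauchy–Schwarz gives

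$$\Big|\int_0^1k(z,\xi)\,a(\xi)\,d\xi\Big|\le\frac C{\sqrt{1-x^2}}\qquad(z\in\Sigma). \tag{13}$$

**(2) The choice of $\gamma$.** Let $\gamma$ be the unit mass at $\frac12$ plus $\varepsilon\,a(\xi)\,d\xi$, and put $T(z)=\int k(z,\xi)\,d\gamma(\xi)$.

For $z\in\overline\Sigma$ and $0\le\xi<1$ we have $|k(z,\xi)|\le2/(1-\xi)$. By (10), the integrals defining $T$ and $[\gamma]_K$ therefore converge absolutely, and $T$ is continuous on $\overline\Sigma$ and holomorphic inside.

Since $k(z_*,\frac12)\ne0$, estimate (13) lets us fix an absolute $\varepsilon>0$ such that $|T(z_*)|\ge c$ for all $u$. From (10), (12) and (13),

$$[\gamma]_0=\sum_m\Big(\int e_m\,d\gamma\Big)^2\le C,\qquad \int\frac{k(\xi,\xi)}\xi\,d|\gamma|\le CM,\qquad |T(z)|\le\frac C{\sqrt{1-x^2}}. \tag{14}$$

**(3) The saddle point.** Apply (11) on the unit circle to $f=z^KT$, and use conjugate symmetry. This gives

$$[\gamma]_K=2^{-K}T(\tfrac12)+\frac\varepsilon\pi\operatorname{Re}I_K,\qquad I_K=\int_0^\pi P(e^{i\theta})\,e^{iK\theta+uh(e^{i\theta})}\,d\theta,$$

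where $P(z)=z^2(1-z^2)e^{z^2}T(z)$.

The function $P$ depends on $u$, but it has three properties uniformly in $u$:

- It is bounded on the circle, by (14) and the identity $|1-z^2|=2\sqrt{1-x^2}$ there.
- Its derivative is bounded near $z_*$, by (14) and Cauchy's estimate.
- It satisfies $|P(z_*)|\ge c$.

Let $\Psi(\theta)=h(e^{i\theta})+i\tau\theta$. By Lemma 2.2,

$$\Psi'(\theta_*)=0,\qquad \operatorname{Re}\Psi''(\theta_*)<0,\qquad \operatorname{Re}\Psi(\theta)\le\delta-c(\theta-\theta_*)^2\quad(0<\theta<\pi).$$

Substitute $\theta=\theta_*+r/\sqrt u$ and use dominated convergence. Uniformly for $|K-\tau u|\le1$, we obtain

$$I_K=e^{iK\theta_*+uh(z_*)}\sqrt{\frac{2\pi}{-u\Psi''(\theta_*)}}\ \big(P(z_*)+o(1)\big)\qquad(u\to\infty).$$

As $0<\theta_*<\pi$, every complex $\zeta$ satisfies $\max(|\operatorname{Re}\zeta|,|\operatorname{Re}(e^{i\theta_*}\zeta)|)\ge c|\zeta|$. So for large $u$, one of the two values $K=\lfloor\tau u\rfloor$ and $K=\lfloor\tau u\rfloor+1$ satisfies

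$$|[\gamma]_K|\ge c\,e^{\delta u}/\sqrt u. \tag{15}$$

**(4) Finite support.** Fix $u$ and this $K$. First delete the part of $\gamma$ on $[0,M^{-2})$. By (10) that part has total variation $O(M^{-3})$, while $\gamma$ has total variation $O(M)$. Also $k\le4$ when one argument lies in $[0,\frac12]$. So $[\gamma]_0$ and $[\gamma]_K$ change by $O(M^{-2})$.

Next delete the part on a sufficiently short interval ending at $1$. By absolute convergence, this changes the two quantities as little as we please.

On the remaining compact interval all integrands are continuous. Replace the density by the masses of a fine Riemann sum. The resulting measure still satisfies (15), with a smaller $c$. By (14) it satisfies the hypotheses of Lemma 5.2 with an absolute $L$.

Given a large $\kappa$, choose $u$ so that $(L+1)e^u=\kappa$. Apply Lemma 5.2, and divide each of the two matrices by its norm. ∎

## 6. The loss counted in epochs

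When $0\preceq A,B\preceq I$, each epoch of reshuffling multiplies $\|W_{\rm rs}\|$ by $s\le1$. A ratio $R_K=s^{-\ell}$ can then be read as a delay of $\ell$ epochs. Lemma 2.1 bounds that delay by one half. Once a constant factor is allowed, the exact value is $\delta$.

**Corollary 6.1** (the repaired inequality). *There are absolute constants $C,s_0>0$ such that, for all $d,K\ge1$ and all $0\preceq A,B\preceq I$ with $AB\ne0$,*

$$\|W_{\rm ss}\|\le\frac{C\,s^{K-\delta}}{\sqrt{\log(2/s)}}.$$

*In particular, $\|W_{\rm ss}\|\le s^{K-\delta}$ whenever $s\le s_0$. For every $\delta'<\delta$ and every $C'$, the inequality $\|W_{\rm ss}\|\le C's^{K-\delta'}$ fails for some such pair and some $K$, with $s$ arbitrarily small.*

*Proof.* Inequality (2) holds with $\kappa=2/s\ge2$. So Theorem 3.1(ii) gives the first claim, and the second follows from it.

For the last claim we may assume $\delta'\ge0$. Take the pairs of Theorem 5.1 with $\|A\|=\|B\|=1$, and let $\kappa\to\infty$. Lemma 2.1 gives $\kappa^{-1}\le s\le R_K^{-2}$, so $s\to0$. The inequality in question would imply $R_K\le C'\kappa^{\delta'}$, which contradicts Theorem 5.1 for large $\kappa$. ∎

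## 7. Verification

The proofs have not been machine-checked. Their numerical inputs are the inequality $\frac{18}{25}+\frac7{64}>\frac{\pi^2}{12}$ and the three evaluations of the elementary function (7) in Lemma 2.2. Those evaluations serve only to bracket $\theta_*$ and $\delta$; the theorems concern the exact constant (1). The value $\tau\approx0.18$ is a numerical evaluation of $|h'(z_*)|$, and the proofs use only $\tau>0$. Beyond elementary matrix theory and complex analysis, two results are used without proof: Lindelöf's maximum principle and Gnedenko's local limit theorem.

## References

[1] Korea Superintelligence Labs, *The constant $\eta_{2,K}=1$ is impossible: an exact counterexample to the single-shuffle inequality at $n=2$, $K=2$, $d=4$*, preprint, 2026.

[2] C. Yun, S. Sra and A. Jadbabaie, *Can single-shuffle SGD be better than reshuffling SGD and GD?*, arXiv:2103.07079; open-problem version in COLT 2021, PMLR **134**, 4653–4658. Theorem numbers are those of the preprint, as reported in [1].

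[3] B. Peng, *A resolution of the SS–RS–GD inequalities*, arXiv:2607.22620.

[4] B. Recht and C. Ré, *Toward a noncommutative arithmetic-geometric mean inequality: conjectures, case-studies, and consequences*, COLT 2012, PMLR **23**, 11.1–11.24.

[5] W. Kahan, *Every $n\times n$ matrix $Z$ with real spectrum satisfies $\|Z-Z^*\|\le\|Z+Z^*\|(\log_2n+0.038)$*, Proc. Amer. Math. Soc. **39** (1973). Cited for comparison only.

[6] E. B. Davies and B. Simon, *Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle*, J. Approx. Theory **141** (2006). Cited for attribution only.

[7] O. Szehr and R. Zarouf, *Maximum of the resolvent over matrices with given spectrum*, arXiv:1501.07007. Cited for attribution only.

[8] X. Li and B. Zhou, *Sharp similarity bounds for transient peaks of matrix powers and exponentials*, arXiv:2612.44172. Cited for comparison only.

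[9] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995. For the extended maximum principle and the two-constants theorem.

[10] L. N. Trefethen, *Quantifying the ill-conditioning of analytic continuation*, BIT Numer. Math. **60** (2020). Cited for attribution only.

[11] Y. Grabovsky and N. Hovsepyan, *Optimal error estimates for analytic continuation in the upper half-plane*, Comm. Pure Appl. Math. **74** (2021). Cited for attribution only.

[12] B. V. Gnedenko and A. N. Kolmogorov, *Limit Distributions for Sums of Independent Random Variables*, Addison-Wesley, 1954. For the lattice local limit theorem.
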